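\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\title{Dual Averaging Cannot Be Accelerated without Primal Feedback:\\ A Tight Complexity Bound for a Family of Gradient-Based Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\Real{\mathbb{R}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fv}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{method}{Method}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of a family of gradient-based methods for smooth convex optimization over a simple set. The family ranges from the dual-averaging method to the fast gradient methods. Each test point is the Euclidean projection of a linear combination of earlier gradients and earlier test points. The $N$ iterations are divided into $K$ stages, and a test point may enter these combinations only after its own stage has ended. The coefficients are arbitrary and may depend continuously on the observed inner products and function values. We prove that the best worst-case error in this family is $\Theta(LR^2/(NK))$. The case $K=1$ shows that dual averaging cannot be accelerated by weights, scaling parameters, momentum on the gradients, or post-processing, although the same formulas contain Nesterov's optimal method when there are no constraints. Hence the mirror-descent and the dual-averaging models, which are interchangeable in the framework of Ito and Fukuda, are separated by a polynomial factor. Moreover, the optimal rate $O(LR^2/N^2)$ requires a number of stages proportional to $N$. The main tool is a trace inequality for diagonally dominant matrices, which limits what a convergence proof can certify.

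\medskip\noindent
\textbf{Keywords:} smooth convex optimization; dual-averaging method; mirror-descent method; lazy projection; acceleration; lower complexity bounds
\end{abstract}

\section{Introduction}

\subsection{Background on mirror descent, dual averaging, and acceleration}

Consider the minimization of a convex function $f$ with $L$-Lipschitz gradient over a closed convex set $Q$, starting within distance $R$ of an optimal solution. After $N$ gradient evaluations, classical gradient methods have error $O(LR^2/N)$. Fast gradient methods have error $O(LR^2/N^2)$ \cite{Nes83,Nes05,Tse10}, which is optimal in high dimension \cite{Dro17,NY83}.

Most of these methods treat $Q$ in one of two ways. In the Euclidean setting, the Mirror-Descent Method (MDM) \cite{BT03,NY83} and the Dual-Averaging Method (DAM) \cite{Nes09} are
\[
x_{k+1}=\pi_Q\big(x_k-\lambda_k\nabla f(x_k)\big)
\qquad\text{and}\qquad
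x_{k+1}=\pi_Q\Big(x_0-\frac1{\beta_k}\sum_{j=0}^k\lambda_j\nabla f(x_j)\Big),
\]
where $\pi_Q$ is the projection onto $Q$. These updates are also called greedy and lazy projection \cite{Zin03}. The MDM feeds each projected point back into the next subproblem. The DAM uses its earlier points only through their gradients.

The standard theory makes little distinction between the two. Both are optimal for non-smooth problems, and both give $O(LR^2/N)$ for smooth ones \cite{DGN14,Nes13}. Ito and Fukuda \cite{IF16} showed that the two updates can even be mixed in any order without changing these bounds; see also \cite{JKM23}. In online learning with varying step sizes, the comparison favors the DAM \cite{FHPF22,OP18}.

Acceleration raises a question which this theory leaves open. Without constraints, the rate $O(LR^2/N^2)$ is obtained simply by choosing the coefficients in $x_k=x_0-\sum_{j<k}h_{kj}\nabla f(x_j)$. With constraints, the standard accelerated methods also reuse a projected point at every iteration. The fast gradient methods average these points, even when their subproblems are those of the DAM. The MDM with silver step sizes \cite{AP25,BA25}, whose error is $O(LR^2/N^{\vartheta})$ for $\vartheta=\log_2(1+\sqrt2)\approx1.27$, centers each subproblem at the last one. We ask whether this feedback is necessary, and how often.

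The existing lower bounds do not answer this. The bound $\Omega(LR^2/N^2)$ does not distinguish between the methods. Recent work \cite{JH26,MC26,YL26} shows that the exponent $\vartheta$ is optimal for gradient descent with prescribed step sizes. This applies to the DAM with constant $\beta_k$, but leaves a polynomial gap and does not cover general coefficients $h_{kj}$. Acceleration has been excluded for time-invariant coefficients \cite{AS16}, and for all Bregman methods on the larger class of relatively smooth problems \cite{DTAB22}. Our question concerns time-varying coefficients and ordinary Euclidean smoothness.

\subsection{Our contributions}

We introduce a family of methods (Property~\ref{prop-stage}) in which the $N$ test points are divided into $K$ consecutive \emph{stages}. A gradient can be used as soon as it is computed, but a test point can be used only in later stages. Our main result (Theorem~\ref{thm-main}) is that the best worst-case error in this family is
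\[
\Theta\Big(\frac{LR^2}{NK}\Big)\qquad\text{for all }1\le K\le N.
\]
Thus the classical rate and the optimal rate are the two ends of one tight bound; see Table~\ref{tab}. The lower bound holds for a polyhedron in dimension $2N+1$, for continuous adaptive choices of the coefficients, and for every way of computing the final approximate solution.

For $K=1$, the result says that the methods
\begin{equation}\label{lazy}
x_k=\pi_Q\Big(x_0-\sum_{j<k}h_{kj}\nabla f(x_j)\Big)
\end{equation}
cannot improve the order of the DAM with constant parameters. In the classical gradient method of \cite{IF16}, each mirror-descent update opens a new stage, so $r$ such updates improve the rate by at most a factor $O(r+1)$. To our knowledge, this is the first polynomial separation between the MDM and the DAM for smooth convex minimization in the Euclidean setting.

The proof has three parts.
\begin{enumerate}
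\item We show that each method (\ref{lazy}) has a hard problem. Otherwise, semidefinite duality would give two diagonally dominant matrices of multipliers. We exclude them by a trace inequality (Theorem~\ref{thm-trace}), which is the main new tool.
\item We pass from fixed to adaptive coefficients by Kakutani's fixed-point theorem.
\item We join $K$ hard problems so that each is invisible until its own stage begins.
\end{enumerate}
The semidefinite formulation is that of performance estimation \cite{DT14,THG17}. Diagonally dominant multipliers are classical in the theory of absolute stability \cite{WB68}, and the phase limitations of such multipliers \cite{Meg95} suggested that an obstruction should exist. The third part adapts the idea of a maximum of shifted coordinates from \cite{NY83}. The matching upper bound combines known arguments \cite{BT09,IF16}.

The article is organized as follows. Section~\ref{sec-existing} writes the existing methods in a common notation, and Section~\ref{sec-family} defines the family. Section~\ref{sec-block} constructs the hard problem for one stage. Section~\ref{sec-complexity} proves both bounds and specializes them to the MDM and the DAM.

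\begin{table}[htbp]
\caption{Worst-case error after $N$ gradient evaluations, in units of $LR^2$. The star (*) marks the results of this paper. The earlier lower bound in the first row concerns the last iterate.}
\label{tab}
\centering\small
\vspace{1mm}
\begin{tabular}{l|l|l|l}
\hline
methods & known upper bound & known lower bound & best possible\\
\hline\hline
DAM, prescribed $\lambda_k$, constant $\beta_k$ & $N^{-1}$ \cite{IF16,Nes13} & $N^{-\vartheta}$ \cite{JH26} & *$\,\Theta(N^{-1})$\\
one stage, that is, (\ref{lazy}) & $N^{-1}$ \cite{IF16,Nes13} & $N^{-2}$ \cite{NY83} & *$\,\Theta(N^{-1})$\\
$K$ stages & & $N^{-2}$ \cite{NY83} & *$\,\Theta((NK)^{-1})$\\
$N$ stages & $N^{-2}$ \cite{Nes05,Tse10} & $N^{-2}$ \cite{NY83} & $\Theta(N^{-2})$\\
\hline
\end{tabular}
\end{table}

\subsection{Problem setting and assumptions}

Let $E$ be a finite dimensional Euclidean space. We call a function \emph{$L$-smooth} if its gradient is Lipschitz continuous with constant $L$ on the whole space. For $L,R>0$, the class $\mathcal P(L,R)$ consists of the problems
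\[
\min_{x\in Q}f(x),
\]
in all dimensions, where $f:E\to\Real$ is convex and $L$-smooth, $Q\subset E$ is a closed convex set containing the initial point $x_0$, and some optimal solution $x^*$ satisfies $\norm{x^*-x_0}\le R$. After a translation, \emph{we assume $x_0=0$ from now on}.

The prox-function is $d(x)=\frac12\norm{x}^2$. We write $l_f(y;x):=f(y)+\fv{\nabla f(y)}{x-y}$, and similarly $l_d(y;x)$. At a test point $x_k$ we put $f_k:=f(x_k)$ and $g_k:=\nabla f(x_k)$. We also write $t_+:=\max\{t,0\}$.

For a square matrix $M$, we put $\bar M:=(M+M^\top)/2$. Its spectral, Frobenius, and trace norms are $\norm{M}$, $\norm{M}_F$, and $\norm{M}_1$. The vector of ones is $\mathbf 1$, the coordinate vectors are $e_j$, and inequalities between vectors are entrywise.

\section{Existing methods}\label{sec-existing}

We review the methods of \cite{IF16} in a form which shows where the projected points are reused.

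\subsection{The extended MD and the DA models}

Take weight parameters $\lambda_k>0$ and scaling parameters $\beta_k>0$, and put $\psi_{-1}:=\beta_{-1}d$. Each auxiliary function $\psi_k$ is defined by either the extended Mirror-Descent (MD) model or the Dual-Averaging (DA) model:
\begin{align*}
\text{MD:}\quad \psi_k(x)&:=\psi_{k-1}(z_{k-1})+\lambda_kl_f(x_k;x)+\beta_kd(x)-\beta_{k-1}l_d(z_{k-1};x),\\
\text{DA:}\quad \psi_k(x)&:=\psi_{k-1}(x)+\lambda_kl_f(x_k;x)+(\beta_k-\beta_{k-1})d(x),
\end{align*}
where $z_k:=\argmin_{x\in Q}\psi_k(x)$. Up to a constant, $\psi_k(x)=\frac{\beta_k}2\norm{x-\theta_{k+1}}^2$. Therefore $z_k=\pi_Q(\theta_{k+1})$, where $\theta_0=0$ and
\[
\beta_k\theta_{k+1}=\beta_{k-1}z_{k-1}-\lambda_kg_k\quad\text{(MD)},\qquad
\beta_k\theta_{k+1}=\beta_{k-1}\theta_k-\lambda_kg_k\quad\text{(DA)}.
\]

\subsection{The classical and the fast gradient methods}

The Classical Gradient Method (CGM) takes $x_{k+1}:=z_k$. Let $m\le k$ be the last index at which the MD model was used, with $m=0$ if there is none. Then
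\begin{equation}\label{cgm}
x_{k+1}=\pi_Q\Big(\frac{\beta_{m-1}}{\beta_k}x_m-\frac1{\beta_k}\sum_{j=m}^k\lambda_jg_j\Big).
\end{equation}
For $\lambda_k=1$, $\beta_k=L$, and any mixture of the models, the average of $x_1,\dots,x_N$ has error at most $LR^2/(2N)$ \cite[Section 5]{IF16}. If only the MD model is used, the silver weights give error $O(LR^2/N^\vartheta)$ whenever $N+1$ is a power of two \cite{BA25}.

The Fast Gradient Method (FGM) instead takes
\[
x_{k+1}:=\frac{\sum_{j=0}^k\lambda_jz_j+\lambda_{k+1}z_k}{\sum_{j=0}^{k+1}\lambda_j}
\]
and attains $O(LR^2/N^2)$ with either model. It reuses the newest projection $z_k$ at every iteration, also under the DA model.

\section{A family of methods with a limited number of stages}\label{sec-family}

The \emph{record} at time $k$ consists of the Gram matrix of the vectors $x_j,g_j$ with $j<k$, together with the values $f_0,\dots,f_{k-1}$. A \emph{$K$-stage method with $N$ test points} is a method with the following property.

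\begin{property}\label{prop-stage}
There are fixed integers $0=k_1<k_2<\dots<k_{K+1}=N$ for which the following conditions hold.
\begin{itemize}
\item[(i)] For $k_s\le k<k_{s+1}$, the test point $x_k$ is given by
\begin{equation}\label{stage}
x_k=\pi_Q(\theta_k),\qquad \theta_k=\sum_{j<k_s}q_{kj}x_j-\sum_{j<k}h_{kj}g_j .
\end{equation}
\item[(ii)] The real coefficients $q_{kj},h_{kj}$ are continuous functions of the record at time $k$. They are defined for all positive semidefinite matrices and all real values.
\item[(iii)] The approximate solution $\hat x\in Q$ is an arbitrary function of $Q$ and $\{(x_k,f_k,g_k)\}_{k<N}$.
\end{itemize}
\end{property}

The method may be designed with knowledge of $L$, $R$, $N$, and $K$. There is no restriction on the signs or the sizes of the coefficients.

\begin{example}\label{ex}
\begin{enumerate}
\item[(i)] The methods (\ref{lazy}) have one stage. They include the DAM and all its variants with momentum or extrapolation in the sequence $\theta_k$.
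\item[(ii)] By (\ref{cgm}), the CGM with $r$ MD updates at prescribed iterations has at most $r+1$ stages.
\item[(iii)] Adaptive parameters such as $\beta_k=(1+\sum_{j\le k}\norm{g_j}^2)^{1/2}$ satisfy condition (ii).
\item[(iv)] Suppose that $\theta_k=\sum_{j<k}(q_{kj}x_j-h_{kj}g_j)$ for a constant matrix $(q_{kj})$ of rank $r$. Then $r+1$ stages suffice: start a new stage at each row which is not in the span of the earlier rows.
\item[(v)] If both $x_k$ and $z_k$ are listed as test points, the FGM satisfies Property~\ref{prop-stage} with one stage for each point.
\end{enumerate}
\end{example}

Let $\mathcal E(N,K)$ be the infimum, over all $K$-stage methods with $N$ test points, of the supremum of $f(\hat x)-f(x^*)$ over $\mathcal P(L,R)$. The rest of the paper proves the following result.

\begin{theorem}\label{thm-main}
For all $N\ge2$ and $1\le K\le N$,
\[
2^{-21}\,\frac{LR^2}{NK}\ \le\ \mathcal E(N,K)\ \le\ 8\,\frac{LR^2}{NK}.
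\]
\end{theorem}

\section{Construction of a hard problem for one stage}\label{sec-block}

\subsection{A trace inequality}

We call a square matrix $M$ \emph{dominant} if its off-diagonal entries are nonpositive and $M\mathbf 1\ge0$. We need the following standard maximum principle.

\begin{lemma}\label{lem-max}
Let $M$ be dominant with $\bar M\succ0$, and let $G=M^{-1}$. If $Mp\ge0$, then $p\ge0$ and $G_{kj}p_j\le G_{jj}p_k$ for all $j,k$. In particular, $G_{kj}\le G_{jj}$.
\end{lemma}

\begin{proof}
Suppose that a vector $y$ satisfies $(My)_k\ge0$ whenever $y_k<0$. Split it into its positive and negative parts, $y=y^+-y^-$. Then $0\le(y^-)^\top My\le-(y^-)^\top My^-$, so $y\ge0$.

This applies to $y=p$. Since $G_{jj}>0$, it also applies to $y=G_{jj}p-p_jGe_j$, for which $y_j=0$ and $(My)_k=G_{jj}(Mp)_k$ when $k\ne j$. The last assertion is the case $p=\mathbf1$.
\end{proof}

We also use the following inequalities, valid for every real square matrix $V$ with $\bar V\succeq0$:
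\begin{equation}\label{det}
\ln\det(I+\bar V)\le\ln\det(I+V)\le\tr V+\tfrac12\norm{V}_F^2 .
\end{equation}
The first holds because $\det(I+V)=\det(I+\bar V)\det(I+S)$ for a skew-symmetric $S$, and $\det(I+S)\ge1$. The second follows by applying $\ln t\le t-1$ to the eigenvalues of $(I+V)^\top(I+V)$.

\begin{theorem}\label{thm-trace}
Let $A,B,H$ be real $n\times n$ matrices. Suppose that $A$, $A^\top$, and $B$ are dominant, $\bar B\succ0$, and $H$ is strictly lower triangular. If
\begin{equation}\label{lmi}
u^\top(A-H^\top B)y\le u^\top Au+y^\top By\qquad\text{for all }u,y\in\Real^n,
\end{equation}
then $\tr(AB^{-1})\le2^{12}n$.
\end{theorem}

\begin{proof}
Taking $y=0$ gives $\bar A\succeq0$. Replacing $(u,y)$ by $(tu,\pm y/t)$ and minimizing over $t>0$ gives $|u^\top(A-H^\top B)y|\le2\norm{\bar A^{1/2}u}\,\norm{\bar B^{1/2}y}$. Hence
\begin{equation}\label{factor}
A-H^\top B=2\bar A^{1/2}U\bar B^{1/2}\qquad\text{for some $U$ with }\norm{U}\le1 .
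\end{equation}
For $\mu,t\ge0$, define $M_\mu:=B+\mu A$ and
\[
X_\mu:=\bar B^{1/2}M_\mu^{-1}\bar A^{1/2},\qquad Y_\mu:=\bar A^{1/2}M_\mu^{-1}\bar A^{1/2},\qquad m(\mu):=\mu\tr Y_\mu,
\]
\begin{equation}\label{defD}
D(\mu,t):=\ln\frac{\det(M_\mu+t\bar A)}{\det B}=D(\mu,0)+\ln\det(I+tY_\mu).
\end{equation}
Since $\tr H=0$, (\ref{factor}) gives $\tr(AB^{-1})=2\tr(UX_0)\le2\norm{X_0}_1$. So it suffices to prove $\norm{X_0}_1\le2^{11}n$.

\emph{Step 1: elementary bounds.}
The symmetric part of $M_\mu^{-1}$ is $M_\mu^{-\top}(\bar B+\mu\bar A)M_\mu^{-1}$. Therefore
\[
\bar Y_\mu=X_\mu^\top X_\mu+\mu Y_\mu^\top Y_\mu .
\]
For a unit vector $y$, this yields $\norm{X_\mu y}^2+\mu\norm{Y_\mu y}^2\le\norm{Y_\mu y}$. It follows that
\begin{equation}\label{elem}
\norm{\mu Y_\mu}\le1,\qquad \mu\norm{X_\mu}^2\le\tfrac14,\qquad \mu\norm{X_\mu}_F^2+\norm{\mu Y_\mu}_F^2=m(\mu)\le n .
\end{equation}

\emph{Step 2: $D(\mu,t)$ is non-decreasing in $\mu$.}
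The matrix $M_\mu+t\bar A$ is dominant and has a positive definite symmetric part. Let $G$ be its inverse. By Lemma~\ref{lem-max} and the signs of the entries of $A$,
\[
\frac{\partial D}{\partial\mu}=\sum_{j,k}A_{jk}G_{kj}\ge\sum_jG_{jj}(A\mathbf1)_j\ge0 .
\]
In particular, $D(\mu,0)\ge0$.

\emph{Step 3: an upper bound on $D(\mu,0)$.}
We have $M_\mu-\mu(A-H^\top B)=(I+\mu H^\top)B$, and $\det(I+\mu H^\top)=1$. Together with (\ref{factor}), this gives
\[
D(\mu,0)=-\ln\det(I-T),\qquad T:=2\mu UX_\mu .
\]
By (\ref{elem}), $\norm{T}\le\sqrt\mu$. Thus, for $\mu\le1/9$,
\begin{equation}\label{Dbound}
D(\mu,0)=\sum_{i\ge1}\frac{\tr T^i}{i}\le\frac{\norm{T}_1}{1-\sqrt\mu}\le3\mu\sqrt n\,\norm{X_\mu}_F\le3\sqrt{\mu\,n\,m(\mu)} .
\end{equation}

\emph{Step 4: induction over scales.}
Put $\mu_i:=2^{-16}16^{-i}$. We claim that $m(\mu_i)\le8^{-i}n$ for all $i\ge0$. For $i=0$ this is contained in (\ref{elem}). If it holds for $i$, then (\ref{det}) and (\ref{defD})--(\ref{Dbound}) give
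\begin{equation}\label{scale}
D(\mu_i,\mu_{i+1})\le3\sqrt{\mu_i\,n\,m(\mu_i)}+\Big(\frac1{16}+\frac1{512}\Big)m(\mu_i)\le\frac{39}{512}\,8^{-i}n\le8^{-(i+1)}n\ln2 .
\end{equation}
The eigenvalues of $\mu\bar Y_\mu$ lie in $[0,1]$, where $\ln(1+t)\ge t\ln2$. By (\ref{det}) and Step 2,
\[
m(\mu_{i+1})\ln2\le\ln\det(I+\mu_{i+1}Y_{\mu_{i+1}})\le D(\mu_{i+1},\mu_{i+1})\le D(\mu_i,\mu_{i+1}).
\]
This proves the claim for $i+1$. Hence (\ref{scale}) holds for every $i\ge0$.

\emph{Step 5: conclusion.}
Let $\sigma_1,\dots,\sigma_n$ be the singular values of $X_0$. Since $\bar Y_0=X_0^\top X_0$, we obtain from (\ref{det}), Step 2, and (\ref{scale}) that
\[
\sum_j\ln(1+\mu_i\sigma_j^2)\le D(0,\mu_i)\le D(\mu_{i-1},\mu_i)\le8^{-i}n\ln2\qquad(i\ge1).
\]
So at most $8^{-i}n$ singular values are greater than or equal to $\mu_i^{-1/2}=2^84^i$. Consequently,
\[
\norm{X_0}_1\le2^{10}n+\sum_{i\ge1}2^84^{i+1}8^{-i}n=2^{11}n .\qedhere
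\]
\end{proof}

\subsection{The case of fixed coefficients}

Fix $n\ge0$ and a real array $H=(H_{ji})_{0\le i<j\le n}$, and put $\rho:=2^{15}(n+1)$. We seek vectors $y_1,\dots,y_n,u_0,\dots,u_n,v\in\Real^{2n+2}$ and numbers $\varphi_0,\dots,\varphi_n$. With $y_0:=0$ and $\eta_j:=-\sum_{i<j}H_{ji}u_i$, they should satisfy the following system for all $0\le j,k\le n$:
\begin{align}
\varphi_k&\ge\varphi_j+\fv{u_j}{y_k-y_j}+\tfrac12\norm{u_j-u_k}^2,\tag{S1}\\
\varphi_j&\ge\tfrac12\norm{u_j}^2,\tag{S2}\\
\varphi_0&\le1,\tag{S3}\\
\fv{u_j}{v}&\le-1,\tag{S4}\\
\fv{\eta_j-y_j}{y_k-y_j}&\le0,\tag{S5}\\
\fv{\eta_j-y_j}{v}&\le0,\tag{S6}\\
\norm{v}^2&\le\rho.\tag{S7}
\end{align}
The next lemma, a standard interpolation argument (cf.\ \cite{THG17}), gives the meaning of this system. The $y_j$ are the test points of a one-stage method on a problem where the function value falls by at most one in total. This happens although a feasible direction $v$ of length $O(\sqrt{n+1})$ has slope at most $-1$ at every test point.

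\begin{lemma}\label{lem-interp}
Given a solution of (S1)--(S7), there are a polyhedron $C\supset\{tv:t\ge0\}$ and a convex $1$-smooth function $\phi\ge0$ on $\Real^{2n+2}$ such that
\[
\pi_C(\eta_j)=y_j,\qquad\phi(y_j)=\varphi_j,\qquad\nabla\phi(y_j)=u_j\qquad(0\le j\le n).
\]
\end{lemma}

\begin{proof}
By (S5) and (S6), the set $C:=\{y:\fv{\eta_j-y_j}{y-y_j}\le0\text{ for all }j\}$ has the required properties.

Let $\omega_j(y):=\varphi_j+\frac12\norm{u_j}^2+\fv{u_j}{y-y_j}$ and $\omega:=\max\{0,\omega_0,\dots,\omega_n\}$. By (S1) and (S2), the maximum at the point $y_k-u_k$ is attained by $\omega_k$ and equals $\varphi_k-\frac12\norm{u_k}^2$. Thus $u_k\in\partial\omega(y_k-u_k)$. The Moreau envelope $\phi(y):=\min_{y'}\{\omega(y')+\frac12\norm{y-y'}^2\}$ is nonnegative, convex, and $1$-smooth. For $y=y_k$, the minimum is attained at $y'=y_k-u_k$, which gives the stated value and gradient.
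\end{proof}

We call the Gram matrix $\Gamma$ of the unknown vectors, together with $\varphi=(\varphi_j)$, their \emph{profile}. The system is linear in the profile, and every positive semidefinite matrix of order $2n+2$ is a Gram matrix in $\Real^{2n+2}$. Taking $k=0$ in (S5) and (S1), and using (S2), we get
\begin{equation}\label{apriori}
\norm{y_j}\le\norm{\eta_j},\qquad\tfrac12\norm{u_j}^2\le\varphi_j\le\varphi_0+\tfrac12\norm{y_j}^2 .
\end{equation}

\begin{proposition}\label{prop-fixed}
The system (S1)--(S7) has a solution for every array $H$.
\end{proposition}

\begin{proof}
For $n=0$, take a unit vector $u_0$, $v=-u_0$, and $\varphi_0=1$. Let $n\ge1$ and suppose that there is no solution.

\emph{Step 1: multipliers.}
Multiply the right hand sides of (S3), (S4), and (S7) by a new variable $\kappa$, which makes the system homogeneous. Consider it on the compact convex set
\[
\mathcal K:=\Big\{(\Gamma,\varphi,\kappa):\ \Gamma\succeq0,\ \varphi\ge0,\ \kappa\ge0,\ \tr\Gamma+\sum_j\varphi_j+\kappa=1\Big\}.
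\]
A solution with $\kappa>0$ could be divided by $\kappa$, contrary to our assumption. A solution with $\kappa=0$ has $v=0$ and $\varphi_0=0$, and then (\ref{apriori}) shows by induction that all its entries vanish. So there is no solution in $\mathcal K$.

Write each inequality in the form ``linear function $\ge0$''. By the minimax theorem, some nonnegative combination of these functions is negative everywhere on $\mathcal K$. Denote the multipliers of (S1)--(S7) by $a_{jk}$, $w_j$, $\nu$, $\alpha_j$, $b_{jk}$, $\gamma_j$, $\tau$, in this order. We omit $j=0$ in (S5) and (S6), where the inequalities are trivial.

The coefficient of $\kappa$ is negative, that is, $\nu+\rho\tau<\sum_j\alpha_j$. We normalize so that $\sum_j\alpha_j=1$. Then
\begin{equation}\label{nutau}
\nu\tau<\frac1{4\rho}.
\end{equation}
The coefficient of each $\varphi_j$ is also negative. We increase $w_j$ until it becomes zero, which keeps the coefficient of $\Gamma$ negative definite. We then have
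\begin{equation}\label{flow}
\sum_{j,k=0}^na_{jk}(\zeta_j-\zeta_k)=\sum_{j=0}^nw_j\zeta_j-\nu\zeta_0\qquad\text{for all }\zeta\in\Real^{n+1}.
\end{equation}
In particular, $\sum_jw_j=\nu$. With the convention $y_0=0$, define $n\times n$ matrices $A$ and $B$ by
\[
(Ay)_j:=\sum_{k=0}^na_{jk}(y_j-y_k),\qquad(By)_j:=\sum_{k=0}^nb_{jk}(y_j-y_k)\qquad(1\le j\le n).
\]
The negative definiteness says that, for all \emph{real numbers} $y_1,\dots,y_n,u_0,\dots,u_n,v$ which are not all zero,
\begin{multline}\label{quad}
\sum_{j,k=0}^na_{jk}\Big[u_j(y_j-y_k)-\tfrac12(u_j-u_k)^2\Big]-\tfrac12\sum_{j=0}^nw_ju_j^2-v\sum_{j=0}^n\alpha_ju_j\\
+\sum_{j=1}^n(\eta_j-y_j)\big((By)_j-\gamma_jv\big)-\tau v^2<0 .
\end{multline}

\emph{Step 2: the trace is small.}
The matrices $A$ and $B$ are dominant by definition. By (\ref{flow}), the $i$th column sum of $A$ is $w_i+a_{0i}\ge0$, so $A^\top$ is dominant too. If $u_0=0$, then (\ref{flow}) with $\zeta_j=u_j^2$ gives
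\[
u^\top Au=\tfrac12\sum_{j,k=0}^na_{jk}(u_j-u_k)^2+\tfrac12\sum_{j=0}^nw_ju_j^2,\qquad u=(u_1,\dots,u_n).
\]
Hence (\ref{quad}) with $u_0=v=0$ implies (\ref{lmi}) for the matrix $(H_{ji})_{1\le i<j\le n}$. Setting also $u=0$ gives $\bar B\succ0$. By Theorem~\ref{thm-trace},
\begin{equation}\label{small}
\tr(AG)\le2^{12}n,\qquad\text{where }G:=B^{-1}.
\end{equation}

\emph{Step 3: the trace is large.}
Let $p:=G\gamma$, and put $p_0:=0$ and $G_{0j}:=0$. Setting all $u_j=0$ in (\ref{quad}) shows that the form $y^\top By-v\gamma^\top y+\tau v^2$ is positive definite. So $\tau>0$, and the choice $y=G^\top e_j$ gives $G_{jj}\ge p_j^2/(4\tau)$. We claim that
\begin{equation}\label{edge}
G_{jj}-G_{kj}\ge\frac{p_j^2-p_k^2}{8\tau}\qquad(1\le j\le n,\ 0\le k\le n).
\end{equation}
By Lemma~\ref{lem-max}, $p\ge0$ and the left hand side is nonnegative. This settles the case $p_j\le p_k$. If $p_j>p_k$, the same lemma gives
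\[
G_{jj}-G_{kj}\ge G_{jj}\,\frac{p_j-p_k}{p_j}\ge\frac{p_j(p_j-p_k)}{4\tau}\ge\frac{p_j^2-p_k^2}{8\tau}.
\]
Multiply (\ref{edge}) by $a_{jk}$ and sum. Adding the nonpositive terms with $j=0$ on the right and using (\ref{flow}), we obtain
\begin{equation}\label{large}
\tr(AG)=\sum_{j=1}^n\sum_{k=0}^na_{jk}(G_{jj}-G_{kj})\ge\frac1{8\tau}\sum_{j,k=0}^na_{jk}(p_j^2-p_k^2)=\frac1{8\tau}\sum_{j=0}^nw_jp_j^2 .
\end{equation}

Finally, substitute $y=p$, $v=1$, and $u_0=\dots=u_n=t$ into (\ref{quad}). The sum containing $\eta_j$ vanishes because $Bp=\gamma$. With $S:=\sum_jw_jp_j$, the identity (\ref{flow}) gives
\[
t(S-1)<\tfrac12\nu t^2+\tau\qquad\text{for all }t\in\Real .
\]
By (\ref{nutau}), $(S-1)^2\le2\nu\tau<1/4$. Thus $S>1/2$, and in particular $\nu>0$. The Cauchy--Schwarz inequality gives $\sum_jw_jp_j^2\ge S^2/\nu$. Now (\ref{large}) and (\ref{nutau}) yield
\[
\tr(AG)>\frac1{32\nu\tau}>\frac\rho8=2^{12}(n+1),
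\]
which contradicts (\ref{small}).
\end{proof}

\subsection{The case of adaptive coefficients}

The following extension is needed even for methods with constant coefficients, because joining several problems multiplies their gradients by factors which depend on the function values.

\begin{proposition}\label{prop-adaptive}
Let $H(Z)$ be an array which depends continuously on the profile $Z=(\Gamma,\varphi)$, for $\Gamma\succeq0$ and $\varphi\in\Real^{n+1}$. Suppose that its $j$th row depends only on the entries of $Z$ formed from $y_i,u_i,\varphi_i$ with $i<j$. Then some profile $Z$ solves (S1)--(S7) for the array $H(Z)$.
\end{proposition}

\begin{proof}
Let $\mathcal S(H')$ be the set of profiles solving the system for a fixed array $H'$. It is closed and convex, and it is nonempty by Proposition~\ref{prop-fixed}.

We choose numbers $J_1,\dots,J_n$ recursively. Suppose that the entries in row $i$ of $H'$ are bounded in absolute value by $J_i$ for all $i<j$, and let $Z\in\mathcal S(H')$. By (S3) and (\ref{apriori}), the entries of $Z$ with indices less than $j$ are bounded in terms of $J_1,\dots,J_{j-1}$. By continuity, row $j$ of $H(Z)$ is then bounded by a number $J_j$ independent of $H'$ and $Z$.

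Let $\mathcal H$ be the box of arrays satisfying all these bounds. By construction,
\begin{equation}\label{box}
H'\in\mathcal H,\quad Z\in\mathcal S(H')\quad\Longrightarrow\quad H(Z)\in\mathcal H .
\end{equation}
By (\ref{apriori}) and (S7), all sets $\mathcal S(H')$ with $H'\in\mathcal H$ lie in one compact convex set $\mathcal Z$ of profiles. The set-valued map $Z\mapsto\mathcal S(\pi_{\mathcal H}(H(Z)))$ from $\mathcal Z$ to itself has nonempty convex values and a closed graph. By Kakutani's theorem \cite{Kak41}, it has a fixed point $Z$. By (\ref{box}), $\pi_{\mathcal H}(H(Z))=H(Z)$, so $Z\in\mathcal S(H(Z))$.
\end{proof}

\section{The complexity of the family}\label{sec-complexity}

We prove the lower bound in Section~\ref{ssec-lower} and the upper bound in Section~\ref{ssec-upper}. Section~\ref{ssec-cases} returns to the methods of Section~\ref{sec-existing}.

\subsection{The lower bound}\label{ssec-lower}

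We use the following well-known fact several times.

\begin{lemma}\label{lem-partial}
Let $J$ be a compact interval and let $\Phi:E\times J\to\Real$ be continuous and jointly convex. If every $\Phi(\cdot,t)$ is $L$-smooth, then $F(x):=\min_{t\in J}\Phi(x,t)$ is convex and $L$-smooth.
\end{lemma}

\begin{proof}
Partial minimization preserves convexity. If $t$ attains the minimum at $x$, then
\[
F(x')\le F(x)+\fv{\nabla_x\Phi(x,t)}{x'-x}+\tfrac L2\norm{x'-x}^2\qquad\text{for all }x'.
\]
Hence $\nabla_x\Phi(x,t)$ is the only subgradient of $F$ at $x$, and $F$ is differentiable. For a differentiable convex function, this quadratic upper bound is equivalent to $L$-smoothness \cite[Theorem 2.1.5]{Nes04}.
\end{proof}

Fix the stages $k_1,\dots,k_{K+1}$. Put $n_s:=k_{s+1}-k_s-1$, $E_s:=\Real^{2n_s+2}$, and
\[
E:=E_1\times\dots\times E_K\times\Real,
\]
so that $\dim E=2N+1$. We write $x=(x^1,\dots,x^{K+1})$ and $x^{<s}=(x^1,\dots,x^{s-1})$. Define
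\[
c_s:=2(2K+1-s)\quad(1\le s\le K+1),\qquad\chi(t):=\int_0^t\min\{1,r_+\}\,dr .
\]
The function $\chi$ is convex, non-decreasing, and $1$-smooth. It vanishes for $t\le0$, and $\chi(t)\ge t-\frac12$ with equality for $t\ge1$.

To each $E_s$ we will attach a solution $(y_j,u_j,\varphi_j,v)$ of (S1)--(S7) with $n=n_s$, which we call \emph{block $s$}. The blocks are chosen in the proof of Theorem~\ref{thm-lower}; the next two lemmas hold for any choice. Let $v_s$ be the direction of block $s$, and let $Q_s$ and $\phi_s$ be the polyhedron and the function from Lemma~\ref{lem-interp}. For $y\in E_s$ and $\ell\in\Real$, define
\[
P_s(y,\ell):=\min_{0\le r\le c_s}\chi\big(\phi_s(y-rv_s)-1+(c_s-\ell-r)_+\big).
\]

\begin{lemma}\label{lem-P}
The function $P_s$ is nonnegative, jointly convex, non-increasing in $\ell$, and $5$-smooth in $y$. Moreover:
\begin{itemize}
\item[(a)] $P_s(y,\ell)\le\chi\big(\phi_s(y)-1+(c_s-\ell)_+\big)$, with equality if $y$ is a point $y_j$ of block $s$;
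\item[(b)] $P_s(0,\ell)=0$ for $\ell\ge c_s$;
\item[(c)] $P_s(c_sv_s,0)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
The first three properties follow from those of $\chi$ and $\phi_s$. Since $\phi_s\ge0$ is $1$-smooth, $\norm{\nabla\phi_s}^2\le2\phi_s$. For a constant $b\ge-1$, the gradient of $\chi(\phi_s+b)$ is the locally Lipschitz map $\chi'(\phi_s+b)\nabla\phi_s$. Its first factor lies in $[0,1]$ and is locally constant where $\phi_s>2$. Elsewhere, $\norm{\nabla\phi_s}^2\le4$. So along any line of unit speed, the derivative of this map has norm at most $4+1$ almost everywhere. Lemma~\ref{lem-partial} now shows that $P_s(\cdot,\ell)$ is $5$-smooth.

The inequality in (a) is the choice $r=0$. By convexity and (S4), $\phi_s(y_j-rv_s)\ge\varphi_j+r$. Since also $r+(c_s-\ell-r)_+\ge(c_s-\ell)_+$, equality holds at $y_j$. Finally, $\phi_s(0)\le1$ gives (b) with $r=0$ and (c) with $r=c_s$.
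\end{proof}

Our two hard problems have the feasible set $Q:=Q_1\times\dots\times Q_K\times\Real$ and the objective functions
\[
F_\pm(x):=\min_{0\le\ell\le c_1}\Big\{\ell+\sum_{s=1}^KP_s(x^s,\ell)+\chi\big(c_{K+1}-\ell\pm x^{K+1}\big)\Big\}.
\]
We also define
\[
\Psi_s(x^{<s},\varphi):=\min_{0\le\ell\le c_1}\Big\{\ell+\sum_{i<s}P_i(x^i,\ell)+\chi\big(\varphi-1+(c_s-\ell)_+\big)\Big\},\qquad\varphi\in\Real .
\]
For fixed $\ell$, the terms in these expressions depend on separate variables. By Lemma~\ref{lem-partial}, $F_\pm$ and $\Psi_s$ are therefore convex and $5$-smooth. Note that $\Psi_s$ involves only the blocks $1,\dots,s-1$.

The following lemma shows that a point of block $s$ hides all later blocks.

\begin{lemma}\label{lem-hide}
Let $x=(x^{<s},y_j,0,\dots,0)$, where $x^{<s}$ is arbitrary and $(y_j,u_j,\varphi_j)$ belongs to block $s$. Then
\[
F_\pm(x)=\Psi_s,\qquad\nabla F_\pm(x)=\big(\nabla_{x^{<s}}\Psi_s,\ (\partial_\varphi\Psi_s)\,u_j,\ 0,\dots,0\big),
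\]
where $\Psi_s$ and its derivatives are evaluated at $(x^{<s},\varphi_j)$.
\end{lemma}

\begin{proof}
For $z\in E$, let $F_s(z):=\min_{0\le\ell\le c_1}\{\ell+\sum_{i\le s}P_i(z^i,\ell)\}$. This function is differentiable, and
\begin{equation}\label{touch}
F_s(z)\le F_\pm(z),\qquad F_s(z)\le\Psi_s(z^{<s},\phi_s(z^s))\qquad\text{for all }z .
\end{equation}
At $z=x$, the second inequality is an equality by Lemma~\ref{lem-P}(a).

For $\ell\le c_{s+1}=c_s-2$, we have $\varphi_j-1+c_s-\ell\ge1$, so $\ell+P_s(y_j,\ell)$ is constant in this range. The other terms of $F_s$ are non-increasing in $\ell$. Hence the minimum defining $F_s(x)$ is attained at some $\ell\ge c_{s+1}$. For this $\ell$, the additional terms of $F_\pm(x)$ vanish, by Lemma~\ref{lem-P}(b) and $\ell\ge c_{K+1}$. So the first inequality in (\ref{touch}) is also an equality at $x$.

The three differentiable functions in (\ref{touch}) thus have the same value and the same gradient at $x$. The chain rule completes the proof.
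\end{proof}

\begin{theorem}\label{thm-lower}
Consider a $K$-stage method with $N$ test points. There are a polyhedron $Q\subset\Real^{2N+1}$ and functions $f_+,f_-$ such that:
\begin{itemize}
\item[(a)] both problems $\min_Qf_\pm$ belong to $\mathcal P(L,R)$ and have optimal value $0$;
\item[(b)] the method generates the same sequence $\{(x_k,f_k,g_k)\}_{k<N}$ on both problems;
\item[(c)] $\frac12\big(f_+(x)+f_-(x)\big)\ge2^{-21}LR^2/(NK)$ for every $x\in\Real^{2N+1}$.
\end{itemize}
In particular, the error of the method is at least $2^{-21}LR^2/(NK)$ on one of the two problems.
\end{theorem}

\begin{proof}
We first treat $L=5$ and $R^2=R_0^2:=(2^{19}+4)K^2N$, with $f_\pm=F_\pm$. We choose the blocks in the order $s=1,\dots,K$, together with the triples $(x_k,f_k,g_k)$ of stage $s$.

Suppose that this has been done for all earlier stages, and that $x_k$ and $g_k$ vanish outside $E_1\times\dots\times E_{s-1}$ for $k<k_s$. Take arbitrary $y_j,u_j\in E_s$ and $\varphi_j\in\Real$ for $0\le j\le n_s$, with $y_0=0$. For $j=0,\dots,n_s$ in turn, put $k=k_s+j$. Evaluate the coefficients of the method on the record of the triples already defined, form $\theta_k$ by (\ref{stage}), and set
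\begin{equation}\label{simul}
\begin{aligned}
x_k&:=\big(\pi_{Q_1}(\theta_k^1),\dots,\pi_{Q_{s-1}}(\theta_k^{s-1}),\,y_j,\,0,\dots,0\big),\\
f_k&:=\Psi_s(x_k^{<s},\varphi_j),\qquad\xi_j:=\partial_\varphi\Psi_s(x_k^{<s},\varphi_j),\\
g_k&:=\big(\nabla_{x^{<s}}\Psi_s(x_k^{<s},\varphi_j),\,\xi_ju_j,\,0,\dots,0\big).
\end{aligned}
\end{equation}
The test points entering (\ref{stage}) come from earlier stages, so their $E_s$-components vanish. Therefore
\begin{equation}\label{effective}
\theta_k^s=-\sum_{i<j}H_{ji}u_i,\qquad H_{ji}:=h_{k,k_s+i}\,\xi_i,
\end{equation}
and all later components of $\theta_k$ are zero.

The coefficient rules, the projections, and $\nabla\Psi_s$ are continuous, and the spaces $E_i$ are mutually orthogonal. By induction on $j$, the quantities $x_k^{<s}$, $g_k^{<s}$, $\xi_j$, and the record at time $k+1$ are continuous functions of the inner products and values of $(y_i,u_i,\varphi_i)_{i\le j}$. Hence the array in (\ref{effective}) satisfies the assumptions of Proposition~\ref{prop-adaptive}. We let block $s$ be a solution given by that proposition, and we keep the corresponding triples (\ref{simul}).

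When all blocks have been chosen, (\ref{effective}) and Lemma~\ref{lem-interp} give $x_k=\pi_Q(\theta_k)$ for all $k$; here we use that every $Q_i$ contains $0$. Lemma~\ref{lem-hide} gives $f_k=F_\pm(x_k)$ and $g_k=\nabla F_\pm(x_k)$. So these triples are exactly those generated by the method on either problem, which proves (b).

We have $F_\pm\ge0$. By Lemma~\ref{lem-P}(c), the choice $\ell=0$ shows that $F_\pm$ vanishes at
\[
x_\pm^*:=(c_1v_1,\dots,c_Kv_K,\mp c_{K+1})\in Q .
\]
Since $c_s\le4K$ and $c_{K+1}=2K$, (S7) gives $\norm{x_\pm^*}^2\le16K^2\cdot2^{15}N+4K^2\le R_0^2$. This proves (a).

From $\chi(t)\ge t-\frac12$ we get $F_\pm(x)\ge2K-\frac12\pm x^{K+1}$. Thus
\[
\tfrac12\big(F_+(x)+F_-(x)\big)\ge\frac{3K}2\ge2^{-21}\,\frac{5R_0^2}{NK},
\]
which is (c).

For general $L$ and $R$, let $a:=R/R_0$. Running the given method on $\frac{La^2}5F(\cdot/a)$ over $aQ$ is equivalent to running another $K$-stage method on $F$ over $Q$: one rescales the record and multiplies $h_{kj}$ by $L/5$. We apply the construction to this second method and scale back.
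\end{proof}

The optimal value is always $0$ in this construction, so knowing it does not help the method. The constraints do not even change the optimal value, since $\nabla F_\pm(x_\pm^*)=0$.

\subsection{An optimal method and its convergence analysis}\label{ssec-upper}

We now show that $W$ steps of the DAM can replace one projected gradient step of length $W/L$ in the analysis of FISTA \cite{BT09}. Inner loops of this kind are familiar from accelerated proximal point and sliding methods \cite{Gul92,Lan16}. The proof of the lemma follows the auxiliary function argument of \cite{IF16}.

\begin{lemma}\label{lem-inner}
Let $y\in E$, let $W\ge1$ be an integer, and define
\begin{equation}\label{inner}
z_j:=\pi_Q\Big(y-\frac1L\sum_{i<j}\nabla f(z_i)\Big),\qquad j=0,\dots,W.
\end{equation}
Then $f(z_W)-f(x)\le\frac L{2W}\big(\norm{x-y}^2-\norm{x-z_W}^2\big)$ for all $x\in Q$.
\end{lemma}

\begin{proof}
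The point $z_j$ minimizes $\psi_j(x):=\sum_{i<j}l_f(z_i;x)+\frac L2\norm{x-y}^2$ over $Q$. Hence $\psi_j(x)\ge\psi_j(z_j)+\frac L2\norm{x-z_j}^2$ on $Q$. Using this at $x=z_{j+1}$, together with the smoothness of $f$, we obtain
\[
\psi_j(z_j)+f(z_{j+1})\le\psi_{j+1}(z_{j+1})\le\psi_{j+1}(z_j)=\psi_j(z_j)+f(z_j).
\]
Therefore $f(z_j)$ is non-increasing, and $\psi_W(z_W)\ge\sum_{j=1}^Wf(z_j)\ge Wf(z_W)$. It remains to note that
\[
\psi_W(z_W)+\tfrac L2\norm{x-z_W}^2\le\psi_W(x)\le Wf(x)+\tfrac L2\norm{x-y}^2 .\qedhere
\]
\end{proof}

\begin{method}[Dual averaging in $K$ stages]\label{method}
Choose $W\ge1$ and set $\hat x_{-1}:=\hat x_0:=x_0$. For $s=1,\dots,K$, run (\ref{inner}) with
\[
y=y_s:=\hat x_{s-1}+\frac{s-2}{s+1}(\hat x_{s-1}-\hat x_{s-2})
\]
and set $\hat x_s:=z_W$. Return $\hat x_K$.
\end{method}

This is a $K$-stage method with constant coefficients and $K(W+1)$ test points.

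\begin{corollary}\label{cor-upper}
On $\mathcal P(L,R)$, Method~\ref{method} satisfies
\[
f(\hat x_K)-f(x^*)\le\frac{2LR^2}{W(K+1)^2}.
\]
\end{corollary}

\begin{proof}
Put $a_s:=(s+1)/2$, $\delta_s:=f(\hat x_s)-f(x^*)$, and $w_s:=a_s\hat x_s-(a_s-1)\hat x_{s-1}$. Then $w_0=x_0$ and $a_sy_s-(a_s-1)\hat x_{s-1}=w_{s-1}$. Apply Lemma~\ref{lem-inner} with $x=(1-1/a_s)\hat x_{s-1}+x^*/a_s$. By the convexity of $f$,
\[
a_s^2\delta_s-a_s(a_s-1)\delta_{s-1}\le\frac L{2W}\big(\norm{x^*-w_{s-1}}^2-\norm{x^*-w_s}^2\big).
\]
Since $a_1=1$ and $a_s(a_s-1)\le a_{s-1}^2$, summation gives $a_K^2\delta_K\le LR^2/(2W)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
The lower bound is Theorem~\ref{thm-lower}. For the upper bound, note that we may always add unused test points and split stages.

If $K\le N/2$, use Method~\ref{method} with $W=\lfloor N/K\rfloor-1\ge N/(3K)$. Its error is at most $6LR^2/(NK)$. If $K>N/2$, use it with $\lfloor N/2\rfloor$ stages and $W=1$. Its error is at most $8LR^2/N^2\le8LR^2/(NK)$.
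\end{proof}

\subsection{Consequences for the extended MD and the DA models}\label{ssec-cases}

Example~\ref{ex}(ii) and Theorem~\ref{thm-lower} give the following statement.

\begin{corollary}\label{cor-cgm}
Run the CGM with $N$ gradient evaluations, using the extended MD model at no more than $r$ prescribed iterations and the DA model at all others. Let $\lambda_k$ and $\beta_k$ be any positive continuous functions of the available record. Then, however the approximate solution is formed, there is a problem in $\mathcal P(L,R)$ with
\[
f(\hat x)-f(x^*)\ge2^{-21}\,\frac{LR^2}{N(r+1)}.
\]
\end{corollary}

For $r=0$, the bound $LR^2/(2N)$ of \cite{IF16} is therefore optimal up to a constant among all these choices of parameters. In contrast, the MD model attains $O(LR^2/N^\vartheta)$ with suitable weights \cite{BA25}. A mixture can attain this rate only if it makes $\Omega(N^{\vartheta-1})$ MD updates. Thus the freedom to exchange the two models does not extend to accelerating choices of the weights.

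The FGM attains $O(LR^2/N^2)$ with the DA model because its test points are averages of projections. Theorem~\ref{thm-main} shows that this averaging cannot be replaced by a better weighting of the gradients. Nor can it be done only rarely: every method in our family with error $O(LR^2/N^2)$ has $\Omega(N)$ stages.

\section{Concluding remarks}

We have shown that two resources govern smooth convex optimization by projections: the number $N$ of gradients and the number $K$ of stages. For $K\le N$, an $\varepsilon$-solution can be guaranteed exactly when $NK$ is at least of order $LR^2/\varepsilon$. The second resource does not appear in unconstrained problems or in non-smooth Lipschitz problems, where one stage already gives the optimal complexity.

The following questions remain open.
\begin{itemize}
\item Our hard problems depend on the method, and the fixed-point argument needs continuity. The lower bound does not cover randomized coefficients, discontinuous rules such as backtracking, or stages whose lengths depend on the data.
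\item As in \cite{IF16}, all test points are feasible. We do not treat methods which also evaluate gradients outside $Q$.
\item Method~\ref{method} extrapolates between stages, which the CGM does not do. We do not claim that Corollary~\ref{cor-cgm} is tight for the CGM itself when $r$ grows with $N$.
\item We have not optimized the constant $2^{-21}$, and Proposition~\ref{prop-fixed} is proved by duality. An explicit solution of (S1)--(S7) might lead to the sharp constant, and to analogues for strongly convex or weakly smooth problems.
\end{itemize}

\end{document}
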